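\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Card}{\mathrm{Card}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A Short Proof of Consistency and Sure Screening\\ for Multivariate Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Wang, Thakar, Schick and Fu on the consistency and sure screening property of the permutation variable importance measure (PVIM) of multivariate random forests (MRF). The hypotheses and the rate are unchanged. The original variance calculation uses a three-term decomposition, a count of nonzero cross moments, and the variance formulas for incomplete and complete U-statistics. We replace all of it by conditioning on the sample and then deleting the losses that involve one given observation. A further elementary step controls the observation that supplies the permuted feature value. The original argument omits this dependence, and an example shows that it cannot be ignored. The proof is self-contained and covers both continuous and discrete features.
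\end{abstract}

\textbf{Keywords:} Multivariate Random Forests, Permutation Importance, Sure Screening, Efron--Stein Inequality

\section{Introduction}

When features outnumber observations, an analysis usually begins by discarding most of them. The first requirement on such a step is that it keep the features that matter. Fan and Lv \cite{FanLv} formalized this as the sure screening property,
\[
\PP\bigl(\cD\subseteq\widehat{\cD}_n\bigr)\longrightarrow 1,
\]
for the influential set $\cD$ and the selected set $\widehat{\cD}_n$. Marginal procedures achieve it by scoring one feature at a time \cite{FanLv,Li}. Breiman's permutation importance \cite{Breiman} scores each feature in the presence of the others, and it extends to forests with vector outcomes \cite{Segal}. Its variance is harder to control, because every observation is reused for training and for out-of-bag (OOB) evaluation. Two families of techniques address such reuse: U-statistic methods and stability methods.

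U-statistic methods regard a subsampled forest as an average of a kernel over subsets of the data. Mentch and Hooker \cite{Mentch} obtained limit theorems for predictions in this way, and Peng, Coleman and Mentch \cite{Peng} extended the treatment of randomized kernels. F\"oge et al.\ \cite{Foge} proved a central limit theorem for permutation importance in additive models with independent features. Wang, Thakar, Schick and Fu \cite{Wang} used incomplete U-statistics to bound the variance of the PVIM under moment conditions alone, and deduced sure screening. Theirs is the only earlier argument for this theorem that we know. These methods give exact variance expansions, which is more than screening requires.

Stability methods ask only how much one observation can change a statistic. The Efron--Stein inequality \cite{EfronStein,Steele,BLM} turns the answer into a variance bound, and it has been used for cross-validation by Bayle et al.\ \cite{Bayle}, among others. Subsampled ensembles are stable because each observation trains only a small fraction of their members \cite{Elisseeff,Soloff}.

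In this paper, we prove the theorem of \cite{Wang} by the second route. Conditioning on the sample removes the randomness of the subsamples, the candidate features and the permutations all at once. What remains is an average of losses. With subsamples of size $k_n$, a given observation is a training or test point in a fraction $(k_n+1)/n$ of these losses, and one application of the Cauchy--Schwarz inequality gives the rate. These two steps, each a few lines long, replace the entire variance calculation of \cite{Wang}.

An observation can also enter a loss as the \emph{donor} of the permuted feature value. The proof in \cite{Wang} does not account for this role. A third step handles it using the minimum leaf size, which is already part of the definition of the forest, so no hypothesis has to be added.

Section~2 defines the procedure and states the theorem. Section~3 shows why the donor needs an argument. Section~4 compares the two proofs and records the sources of the ideas. The Appendix contains the complete proof.

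\section{Methodology}

We work in the setting of \cite{Wang}. The sample $\cZ=(\mathbf Z_1,\dots,\mathbf Z_n)$ consists of i.i.d.\ vectors $\mathbf Z_i=(\mathbf X_i,\mathbf Y_i)\in\mathbb R^{p}\times\mathbb R^{q}$. For $m=1,\dots,m_n$, let $S_m$ be a uniformly chosen subset of $\{1,\dots,n\}$ of size $k_n$, and let $\omega_m$ list the random sets of candidate features offered at the nodes of tree $m$. The $\omega_m$ are identically distributed, and the sample, the $S_m$ and the $\omega_m$ are mutually independent. Tree $m$ is a function of $\cZ_{S_m}=(\mathbf Z_s)_{s\in S_m}$ and $\omega_m$. We write $T_m(\mathbf x)$ for its prediction at $\mathbf x$.

The trees of \cite{Wang} choose their splits by a Mahalanobis criterion. We need only two parts of their definition:
\begin{itemize}
\item A split separates $\{x^{(j)}<t\}$ from $\{x^{(j)}\ge t\}$ if feature $j$ is continuous, and $\{x^{(j)}=t\}$ from $\{x^{(j)}\ne t\}$ if it is discrete.
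\item Each child of a split holds at least five training observations.
\end{itemize}

\subsection{Permutation Variable Importance Measure}

For each tree $m$ and feature $j$, draw independently a uniform non-identity permutation $\pi_{mj}$ of $n-k_n$ elements, and let it act on the OOB indices $S_m^C$. Write $\mathbf X_i^{j\leftarrow v}$ for $\mathbf X_i$ with its $j$th coordinate replaced by $v$. For $i\notin S_m$, the losses before and after permutation are
\[
g_n(i,m)=\bigl\|\mathbf Y_i-T_m(\mathbf X_i)\bigr\|^2,
\qquad
g_{nj}(i,m)=\bigl\|\mathbf Y_i-T_m(\mathbf X_i^{j\leftarrow v})\bigr\|^2
\quad\text{with } v=X^{(j)}_{\pi_{mj}(i)}.
\]
We call $\pi_{mj}(i)$ the donor of $i$. The average losses are
\[
\Gamma_n=\frac1{m_n}\sum_{m=1}^{m_n}\frac1{n-k_n}\sum_{i\notin S_m}g_n(i,m),
\qquad
\Gamma_{nj}=\frac1{m_n}\sum_{m=1}^{m_n}\frac1{n-k_n}\sum_{i\notin S_m}g_{nj}(i,m).
\]
The estimated and population PVIM of feature $j$ are
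\[
\hat\Lambda_n^{(j)}=\Gamma_{nj}-\Gamma_n,
\qquad
\Lambda^{(j)}=\E\hat\Lambda_n^{(j)}.
\]
Since the trees are identically distributed, $\Lambda^{(j)}$ is also the expected importance in a single tree.

\subsection{The Screening Procedure and Its Theoretical Properties}

Let $\cD$ be the set of indices $j$ such that the conditional law of $\mathbf Y$ given $\mathbf X$ depends on $X^{(j)}$. The signal strength is governed by the following condition.

\begin{condition}\label{cond}
For some $c_0>0$, all $j\in\cD$ satisfy $\Lambda^{(j)}>c_0$.
\end{condition}

The procedure selects
\[
\widehat{\cD}_n=\bigl\{j:\hat\Lambda_n^{(j)}>c_0/2\bigr\}.
\]
In the theorem, $g_n$ and $g_{nj}$ denote the losses at observation $k_n+1$ of a tree trained on observations $1,\dots,k_n$. Their averages over the candidate features and the permutation are
\[
\bar g_n=\E[g_n\mid\cZ],\qquad \bar g_{nj}=\E[g_{nj}\mid\cZ].
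\]
The law of the data, $p$, $c_0$ and $\cD$ may all depend on $n$.

\begin{theorem*}[Consistency and Sure Screening; Wang, Thakar, Schick and Fu]
Let $\alpha\ge0$, and assume that
\begin{itemize}
\item[(C1)] $\E(g_n-\bar g_n)^2=O(n)$ and $\max_{1\le j\le p}\E(g_{nj}-\bar g_{nj})^2=O(n)$;
\item[(C2)] $\E\bar g_n^2=O(k_n^\alpha)$ and $\max_{1\le j\le p}\E\bar g_{nj}^2=O(k_n^\alpha)$;
\item[(C3)] $n/m_n\to0$ and $k_n^{2+\alpha}/n\to0$.
\end{itemize}
Then
\begin{equation}\label{eq:var}
\max_{1\le j\le p}\Var\bigl(\hat\Lambda_n^{(j)}\bigr)=O(R_n),
\qquad
R_n=\max\Bigl\{\frac{k_n^{2+\alpha}}{n},\frac{n}{m_n}\Bigr\}.
\end{equation}
If, in addition, Condition~\ref{cond} holds and $\Card(\cD)R_n/c_0^2\to0$, then
\begin{equation}\label{eq:sure}
\PP\bigl(\cD\subseteq\widehat{\cD}_n\bigr)\longrightarrow1.
\end{equation}
\end{theorem*}

\noindent\textbf{Remark.} The proof, given in the Appendix, does not use the splitting criterion or the outcome dimension. It also applies with any nonnegative loss in place of the squared error.

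\section{An Illustrative Example}

In \cite{Wang}, the averaged loss $\bar g_{nj}$ is treated as a function of the training sample and the test point. Integrating out the test point then appears to leave a U-statistic kernel of order $k_n$. However, averaging over the permutation makes $\bar g_{nj}$ depend on the $j$th feature of every OOB observation. The following example shows that (C1)--(C3) cannot control this dependence for a general predictor.

Take $p=2$, $q=1$, $k_n=1$ and $m_n=n^2$, so that $R_n=1/n$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(1/n)$ variables with sum $K$, and set
\[
X_i^{(1)}=X_i^{(2)}=\xi_i,\qquad Y_i=\sqrt n\,\xi_i.
\]
Replace every tree by the fixed predictor $\sqrt n\max\{x^{(1)},x^{(2)}\}$. Then $g_n=0$. For either $j$, the permuted loss equals $n$ if the test point has $\xi=0$ and its donor has $\xi=1$, and it is zero otherwise. Therefore
\[
\E g_{nj}^2\le n,\qquad 0\le\bar g_{nj}\le\frac{nK}{n-2},\qquad \E K^2\le2,
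\]
so (C1)--(C3) hold with $\alpha=0$. Moreover, $\Lambda^{(j)}\to1$. But $\hat\Lambda_n^{(j)}=0$ on the event $\{K=0\}$, whose probability tends to $e^{-1}$. Hence $\liminf_n\Var(\hat\Lambda_n^{(j)})\ge e^{-1}$, and \eqref{eq:var} fails.

This does not contradict the theorem, since the predictor is not grown by the rules of Section~2. It shows that every complete proof must use some property of the trees. Ours does so only in step~(iii).

\section{Discussion}

Much of the theory of permutation importance concerns its target. Ramosaj and Pauly \cite{Ramosaj} prove asymptotic unbiasedness under independence assumptions on the features. B\'enard, Da Veiga and Scornet \cite{Benard} identify its limit for dependent features. The theorem of \cite{Wang} handles the target through Condition~\ref{cond}, so its substance is the variance bound.

To obtain that bound, \cite{Wang} splits each average loss into three terms. The first is treated by conditional independence. The second requires a case analysis of a fourfold sum of cross moments. The third requires the variance formula for incomplete U-statistics, Hoeffding's formula for complete ones, the monotonicity of the variance components, and an estimate of a sum of factorial ratios. Steps (i) and (ii) of the Appendix replace all of this. For a loss that depends on the data only through the training sample and the test point, as that calculation presumes, these two steps are the whole proof of \eqref{eq:var}. Step~(iii) supplies the missing donor term.

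Our tools are standard. Conditioning on the sample goes back at least to Blom's treatment of incomplete U-statistics \cite{Blom}. The form of the Efron--Stein inequality that we use, with its martingale proof, can be found in \cite[Section~3.1]{BLM}. The reduction of a random permutation to a random donor appears in Fisher, Rudin and Dominici \cite{Fisher}. Wettenstein, Nadel and Boker \cite{Wettenstein} combine it with the piecewise constancy of trees for computational purposes. Comparing the number of observations in a leaf with its probability is also familiar; see Wager and Walther \cite{Wager}. The separation of $\Gamma_{nj}$ from $\Gamma_n$ and the closing use of Chebyshev's inequality are taken from \cite{Wang}. Our contribution is the short route to the variance bound, including the control of the donor term under (C1)--(C3).

Two questions lie outside the theorem. It does not say which models satisfy Condition~\ref{cond}, and it does not limit the number of noise features selected. Both require information about the means $\Lambda^{(j)}$.

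\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem]
Fix $j$ and write $k=k_n$. All implied constants are independent of $j$. By (C3), $k=o(n)$, so we may assume $n-k\ge2$. Since $\Var(\hat\Lambda_n^{(j)})\le2\Var(\Gamma_{nj})+2\Var(\Gamma_n)$, it is enough for \eqref{eq:var} to bound each of these two variances.

Let $(S,\omega,\pi)=(S_1,\omega_1,\pi_{1j})$, and draw a test index $i$ uniformly from $S^C$. Then $A=S\cup\{i\}$ is a uniform subset of size $k+1$, independent of $\cZ$. We treat both variances together by letting
\[
(\Gamma,W,\ell)=\bigl(\Gamma_{nj},\,g_{nj}(i,1),\,\pi(i)\bigr)
\qquad\text{or}\qquad
(\Gamma,W,\ell)=\bigl(\Gamma_n,\,g_n(i,1),\,i\bigr).
\]
In either case, the loss $W\ge0$ uses only the observations indexed by $A\cup\{\ell\}$. Put $\bar W=\E[W\mid\cZ,S,i]$. By exchangeability of the sample and (C1)--(C3),
\begin{equation}\label{eq:mom}
\E\bar W^2=O(k^\alpha),
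\qquad
\E W^2=\E(W-\bar W)^2+\E\bar W^2=O(n).
\end{equation}
Define the average loss given the sample, and the part of it in which observation $r$ serves only as the donor:
\[
U=\E[W\mid\cZ],
\qquad
H_r=\E\bigl[W\ind{r\notin A,\ \ell=r}\mid\cZ\bigr].
\]
In view of \eqref{eq:mom}, the bound $\Var(\Gamma)=O(R_n)$ follows from three claims:
\begin{itemize}
\item[(i)] $\Var(\Gamma)\le \E W^2/m_n+\Var(U)$;
\item[(ii)] $\Var(U)\le 2(k+1)^2\,\E\bar W^2/n+2\sum_{r=1}^n\E H_r^2$;
\item[(iii)] $\sum_{r=1}^n\E H_r^2=O(k^{2+\alpha}/n)$.
\end{itemize}

\noindent\textbf{Proof of (i).}
Given $\cZ$, the variable $\Gamma$ is an average of $m_n$ i.i.d.\ terms with mean $U$. The first term is $\E[W\mid\cZ,S,\omega,\pi]$, whose second moment is at most $\E W^2$. The law of total variance gives (i).

\medskip
\noindent\textbf{Proof of (ii).}
Delete from $U$ the losses that involve observation $r$. What remains,
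\[
U_r=\E\bigl[W\ind{r\notin A,\ \ell\ne r}\mid\cZ\bigr],
\]
does not depend on $\mathbf Z_r$. It is therefore annihilated by the orthogonal projection
$\Delta_r=\E[\,\cdot\mid\mathbf Z_1,\dots,\mathbf Z_r]-\E[\,\cdot\mid\mathbf Z_1,\dots,\mathbf Z_{r-1}]$.
This gives the Efron--Stein inequality
\[
\Var(U)=\sum_r\E(\Delta_rU)^2=\sum_r\E\bigl(\Delta_r(U-U_r)\bigr)^2\le\sum_r\E(U-U_r)^2.
\]
Now $U-U_r=\E[\bar W\ind{r\in A}\mid\cZ]+H_r$ and $\PP(r\in A\mid\cZ)=(k+1)/n$. By Cauchy--Schwarz,
\[
(U-U_r)^2\le\frac{2(k+1)}{n}\,\E\bigl[\bar W^2\ind{r\in A}\mid\cZ\bigr]+2H_r^2.
\]
Take expectations and sum over $r$. Since $\sum_r\ind{r\in A}=k+1$, we obtain (ii).

\medskip
\noindent\textbf{Proof of (iii).}
For $\Gamma=\Gamma_n$ every $H_r$ is zero, so let $\Gamma=\Gamma_{nj}$. Let $\mu$ be the law of $X^{(j)}$, and write $\mu(h)=\int h\,d\mu$. If the feature is discrete, keep only its categories of positive probability, and number them $1,2,\dots$ in order of nonincreasing probability. Set
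\[
f(v)=\bigl\|\mathbf Y_i-T_1(\mathbf X_i^{j\leftarrow v})\bigr\|^2,
\qquad\text{so that}\qquad W=f(X_\ell^{(j)}).
\]
Let $\delta$ be the smallest $\mu$-mass of a closed interval containing $X_s^{(j)}$ for five indices $s\in S$. We first show that, almost surely,
\begin{equation}\label{eq:leaf}
\delta\sup f\le\mu(f),
\qquad\text{and that}\qquad
\E\delta^{-2}\le2k^{5/2}.
\end{equation}
If $k<5$, the tree has no split, and \eqref{eq:leaf} holds with the convention $\delta=1$. So let $k\ge5$.

For any $v$, the leaf containing $\mathbf X_i^{j\leftarrow v}$ is a product set, and $f$ equals $f(v)$ on its $j$th side $B$. The first bound thus follows from $\mu(B)\ge\delta$. This holds if $B$ is an interval (of reals or of categories), because the leaf has at least five training observations. Otherwise the feature is discrete, and some $u\in B$ precedes a category $u'$ that was split off at an ancestor of the leaf. At least five training observations have the value $u'$, so $\mu(B)\ge\mu\{u\}\ge\mu\{u'\}\ge\delta$.

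For the second bound, note that the intervals of mass less than $t$ through a given point cover a set of mass at most $2t$. Conditioning on one value in each group of five gives $\PP(\delta<t)\le\binom k5(2t)^4\le k^5t^4$. Hence $\E\delta^{-2}\le\int_0^\infty\min\{1,k^5x^{-2}\}\,dx=2k^{5/2}$, which proves \eqref{eq:leaf}.

A uniform non-identity permutation of $N\ge2$ elements fixes a given element with probability $((N-1)!-1)/(N!-1)\le1/2$. So, given $(\cZ,S,i,\omega)$, the event $\{\ell\ne i\}$ has a constant probability of at least $1/2$, and on it $\ell$ is uniform on $A^C$. Conditionally on this event, $X_\ell^{(j)}$ has law $\mu$ and is independent of $(f,\delta)$. Together with \eqref{eq:mom}, \eqref{eq:leaf} and Cauchy--Schwarz, this yields
\begin{equation}\label{eq:f}
\begin{gathered}
\E\mu(f)\le2\E W=O(k^{\alpha/2}),
\qquad
\E\mu(f^2)\le2\E W^2=O(n),\\
\E\sup f\le\E[\mu(f)/\delta]\le2\E[W/\delta]=2\E[\bar W/\delta]=O(k^{5/4+\alpha/2}).
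\end{gathered}
\end{equation}
The uniformity of $\ell$ also gives
\[
0\le H_r\le\frac{1}{n-k-1}\,\E\bigl[f(X_r^{(j)})\ind{r\notin A}\mid\cZ\bigr].
\]
To square this, form $(A',f')$ from the same sample and an independent copy $(S',i',\omega')$ of $(S,i,\omega)$. When $r\notin A\cup A'$, neither $f$ nor $f'$ uses $\mathbf Z_r$, so
\[
(n-k-1)^2\,\E H_r^2
\le\E\bigl[f(X_r^{(j)})f'(X_r^{(j)})\ind{r\notin A\cup A'}\bigr]
\le\E\mu(ff').
\]
Given $(S,i,S',i')$, both $f$ and $f'$ have the unconditional law of $f$. The sets $A$ and $A'$ meet with probability at most $(k+1)^2/n$, and in that case we use $ff'\le(f^2+f'^2)/2$. When they are disjoint, $f$ and $f'$ are independent. Thus, by \eqref{eq:f},
\[
\E\mu(ff')\le\frac{(k+1)^2}{n}\,\E\mu(f^2)+\E[\sup f]\;\E\mu(f)=O\bigl(k^2+k^{5/4+\alpha}\bigr).
\]
Hence $\E H_r^2=O(k^{2+\alpha}/n^2)$ uniformly in $r$. This proves (iii), and with it \eqref{eq:var}.

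\medskip
Finally, under Condition~\ref{cond}, a feature $j\in\cD$ can be missed only if $\hat\Lambda_n^{(j)}$ falls more than $c_0/2$ below its mean. A union bound and Chebyshev's inequality give
\[
\PP\bigl(\cD\not\subseteq\widehat{\cD}_n\bigr)
\le\sum_{j\in\cD}\frac{4\Var(\hat\Lambda_n^{(j)})}{c_0^2}
=O\Bigl(\frac{\Card(\cD)R_n}{c_0^2}\Bigr)\longrightarrow0,
\]
which is \eqref{eq:sure}.
\end{proof}

\end{document}
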